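\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{geometry,amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathcal{Z}}
\DeclareMathOperator{\VERT}{Vert}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Lift}{Lift}
\DeclareMathOperator{\relint}{relint}

\begin{document}

\title[The local formula for the Hausdorff distance to a zonotope]{A Short Proof of the Local Formula for the Hausdorff Distance from a Polytope to a Zonotope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Torres showed that the Hausdorff distance from a fixed polytope to a zonotope is, near a generic zonotope, a maximum of finitely many distances between points and affine subspaces, each the square root of a rational function. We give a short, self-contained proof. One least squares formula shows that the relevant faces survive a perturbation and computes the distances to them, in every codimension.
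\end{abstract}

\maketitle

The image of the cube $I^n=[0,1]^n$ under an affine map to $\R^d$ is called a zonotope. To measure how closely a zonotope $Z$ fits a given polytope $P\subset\R^d$, one can use the Euclidean Hausdorff distance:
\[ d_P(Z)=\max\Big(\max_{p\in P}d(p,Z),\ \max_{q\in Z}d(q,P)\Big). \]
The main theorem of Torres \cite[Theorem 4.7]{Tor24} writes $d_P$, near a generic zonotope, as an explicit maximum of finitely many smooth functions. Our purpose is to give a simpler proof of it.

Sections \ref{sec:zono} and \ref{sec:haus} recall the definitions and express the two genericity hypotheses in terms of faces. In Section \ref{sec:local} we prove a perturbation lemma and deduce the theorem. Section \ref{sec:cone}, which the proof does not need, obtains the descent criterion of \cite{Tor24} from the same lemma.

\section{Motivation and Previous Work}

Approximation by zonotopes is used to compress neural networks \cite{MSRM22} and to detect collisions \cite{GNZ03}. Torres \cite{Tor24} proposed a subgradient method for minimizing $d_P$, in which the local formula supplies both the subgradients and the directions of descent.

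The only earlier proof that we know is the original one, and it has four parts. Boundary points are lifted uniquely to the cube by a descent through its faces \cite[Proposition 4.2]{Tor24}. The boundary is followed through a perturbation by thickening it and by keeping track of a separating hyperplane for each vertex \cite[Lemmas 2.3 and 4.6]{Tor24}. The face nearest to a generic point is taken to be locally constant; this is stated without proof for a fixed polytope \cite[Remark 3.4]{Tor24} and carried over to a moving zonotope by analogy. Lastly, the algebraic form of the terms comes from a calculation with facet normals and minors \cite[Section 6.3]{Tor24}.

Here the first part becomes a three-sentence argument, and Lemma \ref{lem:main} replaces the other three. Both halves of $d_P$ measure the distance from a point to an affine image of a \emph{fixed} polytope, namely $I^n$ or $P$. We project the point onto the affine hull of the expected face by least squares, and finitely many strict inequalities then certify that this is the true nearest point. The candidate is a rational function of the data from the outset, so no separate calculation is needed. Its residual vector exposes the perturbed face, so no separate study of the boundary is needed either.

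The ingredients are classical. Freezing the active constraints and checking that strict inequalities persist is the standard method of sensitivity analysis under strict complementarity, as in Fiacco \cite{Fia76}. Hausdorff stability is the nondegeneracy condition used by Burke and Mor\'e \cite{BM88}, who also study it through exposed faces \cite{BM94}. Least squares on the faces of a box underlies active set algorithms for the nearest point of a zonotope; see \cite{FKV22}. The description of the faces of a zonotope in Lemma \ref{lem:lift} is well known \cite{McM71}. Our contribution is to reduce the whole theorem to one lemma of this kind. The proof assumes none of these works, only linear algebra and elementary convexity.

\section{Zonotopes and Their Faces}
\label{sec:zono}

Let $X\subset\R^d$ be a polytope. Its interior $X^\circ$ and boundary $\partial X$ are taken in $\R^d$, its affine hull is $\Aff(X)$, and its vertex set is $\VERT(X)$. We write $X^u$ for the face on which $\langle u,\cdot\rangle$ is maximal, so that $X^0=X$. Every face has this form, and the faces with $u\neq0$ cover $\partial X$.

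Fix $n,d\geq1$. A matrix $Q\in\R^{d\times n}$ and a vector $\mu\in\R^d$ determine the map $A_Z(x)=Qx+\mu$ and the zonotope $Z=Z(Q,\mu)=A_Z(I^n)$. The columns $g_1,\dots,g_n$ of $Q$ are its \emph{generators}, and $Z$ is in \emph{general position} if any $d$ or fewer of them are linearly independent. The space $\ZZ_n(\R^d)$ consists of the pairs $(Q,\mu)$ up to reordering the generators. The quotient map is open, so we may fix an order and work with neighborhoods of $(Q,\mu)$.

Interior points remain interior under perturbation. Indeed,
\begin{equation}\label{eq:interior}
y\in Z^\circ\iff \min_{\|u\|=1}\ \max_{x\in I^n}\ \langle u,Qx+\mu-y\rangle>0,
\end{equation}
and the right side is an open condition on $(Q,\mu,y)$. For boundary points we use general position.

\begin{lem}\label{lem:lift}
Let $Z_0$ be in general position and let $F=Z_0^u$ with $u\ne0$. Then $G=I^n\cap A_{Z_0}^{-1}(F)$ is a face of $I^n$, and $A_{Z_0}$ is injective on $\Aff(G)$.
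\end{lem}
\begin{proof}
The points of $G$ are the maximizers of $\sum_i x_i\langle u,g_i\rangle$ on $I^n$. Thus $x_i$ is free if $g_i\perp u$, and is fixed at $0$ or $1$ otherwise. The generators orthogonal to $u$ lie in a hyperplane, so by general position there are fewer than $d$ of them and they are linearly independent.
\end{proof}

Hence each $q\in\partial Z_0$ has exactly one preimage $\Lift(q)$ in $I^n$. Since $G\to F$ is an affine isomorphism, a vertex of $I^n$ that maps into $\partial Z_0$ is the lift of a vertex of $Z_0$.

\begin{defn}
The \emph{pushforward} from $Z_0$ to a zonotope $Z$ is the map $\varphi_Z:\partial Z_0\to Z$ given by $\varphi_Z(q)=A_Z(\Lift(q))$. For the face $Z_0$ itself we set $\varphi_Z(Z_0)=Z$.
\end{defn}

\section{The Hausdorff Distance}
\label{sec:haus}

The distance to a convex set is a convex function, so its maximum on a polytope is attained at a vertex. This gives the familiar formula
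\begin{equation}\label{eq:vertices}
d_P(Z)=\max\Big(\max_{p\in\VERT(P)}d(p,Z),\ \max_{q\in\VERT(Z)}d(q,P)\Big).
\end{equation}
Write $\Pi(y,X)$ for the point of $X$ nearest to $y$. In our notation, its usual characterization reads
\begin{equation}\label{eq:nearest}
z=\Pi(y,X)\iff z\in X^{y-z}.
\end{equation}

\begin{defn}[{\cite[Definition 3.3]{Tor24}}]
Let $z=\Pi(y,X)$. The point $y$ is \emph{Hausdorff stable} relative to $X$ if $y-z$ lies in the relative interior of the normal cone $N=\{w: z\in X^w\}$. This includes every $y\in X^\circ$, for which $N=\{0\}$.
\end{defn}

\begin{lem}\label{lem:stable}
Let $y$ be Hausdorff stable relative to $X$, let $F$ be the smallest face containing $z=\Pi(y,X)$, and put $u=y-z$. Then $F=X^u$ and $y\in u+\relint F$.
\end{lem}
\begin{proof}
By minimality, $z\in\relint F$ and $F\subset X^u$. Write $F=X^w$. Since $w\in N$ and $u\in\relint N$, we have $u-\epsilon w\in N$ for some $\epsilon>0$. So $z$ maximizes both summands of the functional $u=(u-\epsilon w)+\epsilon w$ on $X$. Every maximizer of $u$ must then do the same, and therefore $X^u\subset X^w=F$.
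\end{proof}

\section{Local Theory of $d_P$}
\label{sec:local}

In the following lemma the polytope $K$ stays fixed, while an affine map $A$ and a point $y$ vary.

\begin{lem}\label{lem:main}
Let $K\subset\R^m$ be a polytope, $A_0:\R^m\to\R^d$ an affine map, and $u\in\R^d$. Put $F=A_0(K)^u$ and $G=K\cap A_0^{-1}(F)$. Suppose that $A_0$ is injective on $\Aff(G)$, and let $y_0\in u+\relint F$. Then, for $(A,y)$ near $(A_0,y_0)$, the point $z=\Pi(y,\Aff(A(G)))$ is a rational function of $(A,y)$ without poles, and
\[ A(K)^{y-z}=A(G),\qquad \Pi(y,A(K))=z. \]
At $(A_0,y_0)$ we have $y-z=u$.
\end{lem}
\begin{proof}
Let $x_0\in\relint G$ be the point with $A_0(x_0)=y_0-u$, and let the columns of $T$ be a basis of $\Aff(G)-x_0$. Put $M=LT$, where $L$ is the linear part of $A$. The columns of $M$ are independent at $A_0$, and hence nearby. By least squares, $z=A(x)$, where
\begin{equation}\label{eq:ls}
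x=x_0+T(M^\top M)^{-1}M^\top\big(y-A(x_0)\big)\ \in\ \Aff(G).
\end{equation}
(If $G$ is a point, read $x=x_0$.) Thus $x$ and $z$ are rational without poles. Since $z$ is an orthogonal projection, the affine function $\ell(v)=\langle y-z,A(v)-z\rangle$ vanishes on $G$.

At $(A_0,y_0)$ we have $M^\top u=0$, because $\langle u,\cdot\rangle$ is constant on $F$. So there $x=x_0$ and $y-z=u$, and by the definition of $G$,
\[ x\in\relint G,\qquad \ell(v)<0\quad\text{for all } v\in\VERT(K)\setminus G. \]
By continuity these finitely many conditions also hold nearby. They show that $\ell\le0$ on $K$, with equality exactly on $G$, which means that $A(K)^{y-z}=A(G)$. This face contains $z=A(x)$, so $z=\Pi(y,A(K))$ by \eqref{eq:nearest}.
\end{proof}

The \emph{locality conditions} of \cite{Tor24} on a polytope $P$ and a zonotope $Z_0$ are the following:
\begin{enumerate}
\item $Z_0$ is in general position;
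\item every vertex of either polytope is Hausdorff stable relative to the other.
\end{enumerate}
For $p\in\VERT(P)$, let $F_p$ be the smallest face of $Z_0$ containing $\Pi(p,Z_0)$. For $q\in\VERT(Z_0)$, let $F_q$ be the smallest face of $P$ containing $\Pi(q,P)$.

\begin{thm}[{\cite[Theorem 4.7]{Tor24}}]\label{thm:local}
If $P$ and $Z_0\in\ZZ_n(\R^d)$ satisfy the locality conditions, then the following hold for $Z=Z(Q,\mu)$ in an open neighborhood $U$ of $Z_0$.
\begin{enumerate}
\item[(a)] The pushforward $\varphi_Z$ maps $\partial Z_0$ into $\partial Z$.
\item[(b)] The Hausdorff distance is
\begin{equation}\label{eq:local}
d_P(Z)=\max\Big(\max_{p\in\VERT(P)}d\big(p,\Aff(\varphi_Z(F_p))\big),\ \max_{q\in\VERT(Z_0)}d\big(\varphi_Z(q),\Aff(F_q)\big)\Big).
\end{equation}
\item[(c)] Each term of \eqref{eq:local} is the square root of a bounded rational function of $(Q,\mu)$. It is real analytic on $U$, except when it is indexed by $p\in\partial Z_0$ or by $q\in\partial P$. There are no exceptions if $P$ and $Z_0$ are $d$-dimensional.
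\end{enumerate}
\end{thm}

The exception in (c) is not mentioned in \cite{Tor24}. Remark \ref{rem:flat} shows that it cannot be removed, and that the exceptional terms never attain the maximum near $Z_0$.

\begin{proof}
We shrink $U$ finitely many times without further comment.

(a) Let $F=Z_0^u$ with $u\neq0$, and choose any $y_0\in u+\relint F$. By Lemma \ref{lem:lift}, we may apply Lemma \ref{lem:main} with $K=I^n$, $A=A_Z$ and $y=y_0$. It gives $\varphi_Z(F)=Z^{y_0-z}$. The vector $y_0-z$ is close to $u$, hence nonzero, so $\varphi_Z(F)\subset\partial Z$. Finitely many such faces cover $\partial Z_0$.

(b) We claim that for all $p\in\VERT(P)$ and $q\in\VERT(Z_0)$,
\begin{equation}\label{eq:terms}
d(p,Z)=d\big(p,\Aff(\varphi_Z(F_p))\big),\qquad d(\varphi_Z(q),P)=d\big(\varphi_Z(q),\Aff(F_q)\big).
\end{equation}
If $p\in Z_0^\circ$, both sides of the first equation vanish, by \eqref{eq:interior}. In all other cases, apply Lemma \ref{lem:main} with
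\[ (K,A,y)=(I^n,A_Z,p)\qquad\text{or}\qquad (K,A,y)=(P,\mathrm{id},\varphi_Z(q)). \]
Lemma \ref{lem:stable} provides the vector $u$, with $F=F_p$ or $F=F_q$. Injectivity follows from Lemma \ref{lem:lift} in the first case, since $F_p$ is a face contained in $\partial Z_0$, and is trivial in the second. This proves \eqref{eq:terms}.

Every vertex of $Z$ is $A_Z(e)$ for some vertex $e$ of $I^n$. If $A_{Z_0}(e)$ were interior to $Z_0$, then $A_Z(e)$ would be interior to $Z$, by \eqref{eq:interior}. So $e$ maps into $\partial Z_0$, and is the lift of a vertex of $Z_0$. Hence
\[ \VERT(Z)\subset\varphi_Z(\VERT(Z_0))\subset Z, \]
and the second inner maximum in \eqref{eq:vertices} may be taken over $\varphi_Z(\VERT(Z_0))$. Substituting \eqref{eq:terms} gives \eqref{eq:local}.

(c) Each term is either identically zero or equal to $\|y-z\|$ in one of the above applications of Lemma \ref{lem:main}. There $A$ and $y$ are affine functions of $(Q,\mu)$. So the square of the term is rational without poles, and is bounded for small $U$. If the indexing vertex is interior to the other polytope, the term vanishes on $U$. If it lies outside, the term is positive at $Z_0$, hence on $U$. In both cases the term is analytic. Finally, Lemma \ref{lem:stable} with $u=0$ shows that a Hausdorff stable point belonging to $X$ lies in $\relint X$, which misses $\partial X$ when $\dim X=d$.
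\end{proof}

\begin{rem}\label{rem:flat}
Let $Z_0=[0,1]^2$, with $Q$ the identity and $\mu=0$, and let $P$ be the segment with endpoints $\pm(\frac14,-\frac14)$. The locality conditions hold as written, but the term indexed by $q=0$ is $|\mu_1+\mu_2|/\sqrt2$, which is not differentiable at $Z_0$.

Such terms do no harm. The locality conditions force $P\neq Z_0$, since a vertex of $Z_0$ does not lie in $\relint Z_0$. Thus $d_P(Z_0)>0$, whereas an exceptional term is continuous and vanishes at $Z_0$. After shrinking $U$ it can be deleted from \eqref{eq:local}. So $d_P$ is a maximum of finitely many analytic functions on $U$, whatever the dimensions of $P$ and $Z_0$.
\end{rem}

\section{The Feasibility Cone}
\label{sec:cone}

Suppose that $P$ and $Z_0=Z(Q_0,\mu_0)$ satisfy the locality conditions. Each term of \eqref{eq:local} that attains the maximum at $Z_0$ gives a pair $(p_i,q_i)\in P\times Z_0$, consisting of a vertex of one polytope and its nearest point in the other. Since $d_P(Z_0)>0$, we have $p_i\ne q_i$ and $q_i\in\partial Z_0$. Define nonzero linear forms
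\[ \lambda_i(\Delta Q,\Delta\mu)=\langle \Delta Q\,\Lift(q_i)+\Delta\mu,\ p_i-q_i\rangle. \]
The \emph{feasibility cone} is the set on which all $\lambda_i\geq0$. The last assertion below is \cite[Proposition 5.1]{Tor24}, and the proof is the usual envelope argument.

\begin{cor}
Let $Z_t=Z(Q_0+t\Delta Q,\mu_0+t\Delta\mu)$. Then
\[ \frac{d}{dt}\Big|_{t=0^+}d_P(Z_t)=-\frac{\min_i\lambda_i(\Delta Q,\Delta\mu)}{d_P(Z_0)}. \]
In particular, if $(\Delta Q,\Delta\mu)$ is interior to the feasibility cone, then $d_P(Z_t)<d_P(Z_0)$ for all small $t>0$.
\end{cor}
\begin{proof}
The term belonging to $(p_i,q_i)$ is $\delta=\|y-A(x)\|$, with $x$ given by \eqref{eq:ls}. Differentiate $\delta^2$ at $t=0$. The motion of $x$ contributes nothing, because $x$ stays in $\Aff(G)$, where $\langle u,A_0(\cdot)\rangle$ is constant. Therefore
\[ \delta\dot\delta=\langle u,\ \dot y-\dot A(x_0)\rangle. \]
For a vertex of $P$ we have $u=p_i-q_i$, $\dot y=0$ and $\dot A(x_0)=\Delta Q\,\Lift(q_i)+\Delta\mu$. For a vertex of $Z_0$ we have $u=q_i-p_i$, $\dot A=0$ and $\dot y=\Delta Q\,\Lift(q_i)+\Delta\mu$. In both cases $\delta\dot\delta=-\lambda_i(\Delta Q,\Delta\mu)$. The remaining terms stay below the maximum for small $t$, so the right derivative of $d_P(Z_t)$ is the largest of these $\dot\delta$. On the interior of the cone every $\lambda_i$ is positive, which gives the last assertion.
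\end{proof}

\end{document}
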